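# In-Context Linear Regression Is Complete for Quantum Logspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression on isotropic Gaussian data is the standard test case for in-context learning. Known transformer constructions for it run an iterative solver, so their depth grows with the target accuracy. Could a transformer avoid this cost by using more width, padding, or precision? Existing lower bounds do not say, because they restrict the architecture or use adversarial prompts. We determine the required depth for arbitrary polynomial-size transformers on the Gaussian task itself. For every $c>0$, coming within $d^{-c}$ of the Bayes loss in dimension $d$ takes the same depth, up to a constant factor, as deciding all of quantum logspace ($\mathsf{BQL}$) with threshold circuits. In particular, constant depth suffices if and only if $\mathsf{BQL}$ lies in non-uniform $\mathsf{TC}^0$. The proof is a worst-case to average-case reduction that hides any sequence of orthogonal matrices inside an exactly Gaussian design matrix. Any predictor that slightly beats the best $T$-step gradient method then reveals the product of $T$ hidden matrices. Under the non-uniform one-versus-two-cycles conjecture, this also gives tight rates: risk $\varepsilon$ takes depth $\Theta(\log\frac1\varepsilon)$ with $d$ examples and $\Theta(\log\log\frac1\varepsilon)$ with $2d$ examples.

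## 1 Introduction

Transformers trained on random linear regression problems learn to predict about as well as least squares (Garg et al., 2022). The usual explanation is that their layers carry out an iterative method, such as gradient descent (Akyürek et al., 2023; von Oswald et al., 2023) or Newton's iteration for the matrix inverse (Fu et al., 2024; Giannou et al., 2024). Under this explanation, higher accuracy costs more layers. But is that cost a property of the task, or only of the constructions we know?

Earlier lower bounds leave this open. Some apply only to linear attention, with one layer (Ahn et al., 2023; Mahankali et al., 2024) or with several layers and a range of covariances (Gatmiry et al., 2024). Others count matrix–vector products (Braverman et al., 2020), whereas a transformer sees the whole matrix at once. Circuit complexity covers general transformers (Merrill and Sabharwal, 2023), and inverting well-conditioned matrices is complete for quantum logspace (Ta-Shma, 2013; Fefferman and Lin, 2018; Fefferman and Remscrim, 2021). That hardness, however, concerns specially built matrices. An in-context learner only needs small mean squared error on matrices with independent Gaussian entries.

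Our first result closes this gap. With $n=\alpha d\ge d$ examples, the best vector in the span of $T$ gradient steps has limiting risk
$$\rho_T(\alpha)=\frac1{1+\alpha+\dots+\alpha^T}.$$
We show that *any* predictor with risk slightly below $\rho_T$ can multiply $T$ worst-case orthogonal matrices, using only constant extra depth. The reduction embeds the matrices in a much higher dimension, where they become invisible: the resulting design matrix has exactly the Gaussian law. Their product can still be read from the way the prediction responds to small changes in the labels and the query.

We then use this reduction to characterize the task (Figure 1). Reaching the Bayes loss to within any inverse polynomial is complete for $\mathsf{BQL}$ under depth-preserving reductions. A constant-depth solution would therefore put $\mathsf{NC}^1$, $\mathsf L$, and $\mathsf{BQL}$ in non-uniform $\mathsf{TC}^0$. The converse holds too, so a complexity assumption cannot be avoided without proving a new circuit lower bound. To our knowledge, this is the first depth lower bound for the isotropic task that covers general transformers.

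$$\mathsf{BQL}\ \xrightarrow{\ \text{Lemma 6}\ }\ \text{iterated orthogonal products}\ \xrightarrow{\ \text{Theorem 1}\ }\ \text{Gaussian regression}\ \xrightarrow{\ \text{Lemma 5}\ }\ \mathsf{BQL}$$

*Figure 1: Each arrow reduces the problem on its left to the problem on its right. Together they give Theorem 2.*

Finally, we find how depth scales with accuracy, assuming that pointer doubling cannot be asymptotically improved. The lower bounds match Newton's iteration. In particular, the $\log\log(1/\varepsilon)$ rate that Fu et al. (2024) observe in trained models is the best possible for any polynomial-size transformer.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A *Gaussian* matrix or vector has independent $N(0,1)$ entries. We use one standard bound throughout (Davidson and Szarek, 2001). For $N\ge k$, every singular value $\sigma$ of an $N\times k$ Gaussian matrix satisfies
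$$|\sigma-\sqrt N|\le\sqrt k+\tau,\qquad\text{except with total probability }2e^{-\tau^2/2}.\tag{1}$$

### 2.1 In-Context Linear Regression

We follow the setup of Garg et al. (2022).

**Definition 1 (Risk).** Let $X\in\mathbb R^{n\times d}$ and $w,q\in\mathbb R^d$ be independent and Gaussian. A predictor $f$ receives the examples $X$, the labels $y=Xw$, and the query $q$. Its *risk* is
$$R_n(f)=\tfrac1d\,\mathbb E\big(f(X,Xw,q)-\langle w,q\rangle\big)^2 .$$

Predicting zero has risk $1$. The Bayes predictor is minimum-norm least squares, with risk $(1-n/d)_+$. The *excess risk* of $f$ is $R_n(f)-(1-n/d)_+$. Models are trained on all prompt lengths at once, which leads to the following objective.

**Definition 2 (Excess loss).** The *excess loss* of predictors $f_1,\dots,f_{2d}$ is the average over $n\in\{1,\dots,2d\}$ of the excess risk of $f_n$.

### 2.2 Transformers and Threshold Circuits

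A *circuit* has NOT gates and unbounded fan-in AND, OR, and majority gates. Its size counts inputs, gates, and wires. Circuit families are non-uniform unless we say otherwise, and $\mathsf{TC}^0$ refers to families of polynomial size and constant depth. Iterated addition, multiplication, division, and sorting of binary numbers are in $\mathsf{TC}^0$ (Chandra et al., 1984; Hesse et al., 2002).

A circuit of *precision* $p$ acts as a predictor by reading each real input rounded to the nearest point of $2^{-p}\mathbb Z\cap[-2^p,2^p]$. Its output lies on the same grid.

**Definition 3 (Polynomial-size transformers).** A transformer family has *polynomial size* if its depth, width, number of heads, number of tokens including padding, and bits of precision are polynomial in $d$. Weights and position embeddings are arbitrary. Attention may be softmax, hard, or linear, with or without masking. Feedforward layers use ReLU, and layer norm is optional. Each sum, product, quotient, exponential, and square root is evaluated to the working precision.

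The following correspondence is standard (see Appendix A). It lets us work with circuits from now on.

**Proposition 1.** Polynomial-size transformers of depth $L$ can be simulated by polynomial-size circuits of depth $O(L)$. The converse holds when the prompt is tokenized bit by bit.

### 2.3 Iterated Products and Quantum Logspace

**Definition 4 (Iterated product).** An input to $\mathrm{Prod}(k,T)$ is a sequence $g=(g_1,\dots,g_T)$ of orthogonal $k\times k$ matrices with entries in $\{0,\pm1,\pm1/\sqrt2\}$, each entry encoded one-hot. The output is $\Pi=g_1\cdots g_T$, with error at most $1/(100k)$ in every entry.

The class $\mathsf{BQL}$ consists of the promise problems solved with bounded error by quantum algorithms using logarithmic space and polynomial time. It contains $\mathsf L$, and hence uniform $\mathsf{NC}^1$. We use three published facts.

- **(F1)** Multiplying $N$ permutations of $N$ points is complete for $\mathsf L$ under first-order, hence constant-depth, reductions (Immerman and Landau, 1995).
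- **(F2)** For each problem in $\mathsf{BQL}$, a logspace machine maps an input of length $N$ to a unitary circuit of polynomially many Hadamard, CNOT, and $\pi/8$ gates on $O(\log N)$ qubits. Starting from the zero state, measuring the first qubit gives the right answer with probability at least $2/3$ (Fefferman and Remscrim, 2021).
- **(F3)** The following problem, $\mathrm{Power}$, is in $\mathsf{BQL}$ (Girish et al., 2021). Given a rational matrix $A$ with $\|A\|\le1$, indices $i,j$, a rational $\tau$, and integers $t,m$ in unary, distinguish $(A^t)_{ij}\ge\tau+1/m$ from $(A^t)_{ij}\le\tau$.

## 3 Gaussian Matrices and Iterated Products

We first show how to hide a sequence $g$ of orthogonal $k\times k$ matrices in a Gaussian matrix. In this section and the next, fix $k,T\ge1$ and $\eta\in(0,1)$, and assume
$$n\ge d\ge 10^7\,k\,(T/\eta)^3.\tag{2}$$
Write $\alpha=n/d$ and $\rho=\rho_T(\alpha)$.

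Let $\mathcal W(N)$ be the law of $(C^\top C)^{1/2}$ for an $N\times k$ Gaussian matrix $C$. This law is invariant under orthogonal conjugation. Draw independently
$$P_j\sim\mathcal W(n-jk)\quad(0\le j\le T),\qquad Q_j\sim\mathcal W(d-jk)\quad(1\le j\le T),$$
and form the $n\times d$ matrix
$$B(g)=\begin{pmatrix}P_0&Q_1g_1&&&\\&P_1&\ddots&&\\&&\ddots&Q_Tg_T&\\&&&P_T&H\\&&&&H'\end{pmatrix}.$$
Blank blocks are zero. The blocks $H$ and $H'$ are independent and Gaussian, with $d-(T+1)k$ columns each.

Finally, let $U\in O(n)$ and $V\in O(d)$ be independent and Haar distributed, and set
$$X=U\,B(g)\,V^\top .$$
We write $U_0,\dots,U_T$ and $V_0,\dots,V_T$ for the leading blocks of $k$ columns of $U$ and $V$.

**Lemma 1 (Exact hiding).** For every $g$, the matrix $X$ is Gaussian and independent of $V_0$.

*Proof.* We rotate the rows and columns of a Gaussian matrix $\Gamma$ into the shape of $B(g)$. Before stage $j$, the first $jk$ rows and columns have their final form. The remaining $(n-jk)\times(d-jk)$ corner is Gaussian and independent of them.

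Let $C$ be the first $k$ columns of this corner, and put $P_j=(C^\top C)^{1/2}$. By polar decomposition, a rotation of the last $n-jk$ rows turns $C$ into $P_j$ stacked above zeros. This rotation depends only on $C$, so the other columns of the corner remain Gaussian and independent of $C$. If $j=T$, those columns are $H$ and $H'$, and we stop.

Otherwise, let $C'$ be the first $k$ rows of those columns. Write $C'=Q_{j+1}O$, where $Q_{j+1}=(C'C'^\top)^{1/2}$ and $O$ has orthonormal rows. The matrix $(g_{j+1}\ \ 0)$ also has orthonormal rows. So a rotation of the last $d-(j+1)k$ columns, depending only on $C'$ and $g_{j+1}$, turns $C'$ into $(Q_{j+1}g_{j+1}\ \ 0)$. The rows below remain Gaussian and independent. Neither rotation disturbs an earlier block, since the earlier entries it touches are zero.

We obtain orthogonal matrices $O_1,O_2$, depending on $\Gamma$, such that $O_1^\top\Gamma O_2$ has the law of $B(g)$ and $O_2$ fixes the first $k$ coordinates. Put $U'=UO_1^\top$ and $V'=VO_2^\top$. These are Haar distributed, independent of each other and of $\Gamma$, and $V_0'=V_0$. Thus $(X,V_0)$ has the law of $(U'\Gamma V'^\top,V'_0)$. Conditional on $U'$ and $V'$, the first component is Gaussian. ∎

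For $k=1$ and $g_j=1$, this is the bidiagonal model of Silverstein (1985) and Dumitriu and Edelman (2002). Bloemendal and Virág (2016) use a banded version. The additional point here is that the orthogonal factors $g_j$ can be chosen freely.

Each entry of $X$ is an affine function of $g$, so $X$ is easy to compute. Solving a linear system in $X$, on the other hand, multiplies the $g_j$. To make this precise, put $\theta=\eta/(100T)$ and $s=(n\alpha^T)^{-1/2}$. Let $\mathcal G$ be the event that
$$\|\sqrt n\,P_j^{-1}-I\|\le\theta\quad\text{and}\quad\|Q_j/\sqrt d-I\|\le\theta\qquad\text{for all }j.$$
For unit vectors $a,b\in\mathbb R^k$, define
$$v=V_0a,\qquad u=U_Tb.$$

**Lemma 2.** We have $\Pr[\mathcal G]\ge1-\eta/8$. Almost surely $Xz=u$ has a unique solution $z$, which is linear in $b$. On $\mathcal G$,
$$\big|\langle v,z\rangle-(-1)^Ts\,\langle a,\Pi b\rangle\big|\le\frac{\eta s}{16},\qquad |z|\le\Big(1+\frac\eta{16}\Big)\frac s{\sqrt\rho}\le1 .$$

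*Proof.* By (2), $\theta^2d\ge1000kT/\eta$. Hence $\sqrt{k/d}$ and $Tk/d$ are both at most $\theta/6$. Apply (1) with $\tau=\theta\sqrt d/6$. Every eigenvalue of every $P_j/\sqrt n$ and $Q_j/\sqrt d$ is then within $\theta/2$ of $1$, except with probability
$$6Te^{-\theta^2d/72}\le6Te^{-13T/\eta}\le\eta/8.$$
These eigenvalue bounds imply $\mathcal G$.

Uniqueness holds because $X$ has full column rank almost surely. Back substitution gives the solution $z=\sum_{j=0}^TV_jz_j$, where
$$z_T=P_T^{-1}b,\qquad z_{j-1}=-P_{j-1}^{-1}Q_jg_jz_j .$$
Normalize each $P_j$ by $\sqrt n$ and each $Q_j$ by $\sqrt d$. This pulls a scalar $(-1)^{T-j}s\alpha^{j/2}$ out of $z_j$. On $\mathcal G$, what remains is $g_{j+1}\cdots g_Tb$ with at most $2T+1$ inserted factors, each within $\theta$ of $I$. The insertions change this unit vector by at most $(1+\theta)^{2T+1}-1\le\eta/16$.

The first bound follows from $\langle v,z\rangle=\langle a,z_0\rangle$. The second follows by summing $|z_j|^2$ and using $s^2/\rho\le(T+1)/n$. ∎

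The same vector $z$ explains why $\rho_T$ is the natural benchmark. Started at zero, $T$ steps of gradient descent, with any step sizes and momentum, stay in the Krylov space
$$\mathcal K_T=\operatorname{span}\{(X^\top X)^jX^\top y:0\le j<T\}.$$
Optimal average-case rates for such methods are known (Pedregosa and Scieur, 2020). We record the one we need for comparison.

**Proposition 2.** If $T$ is fixed, $n\ge d\to\infty$, and $n/d\to\alpha$, then $\frac1d\mathbb E\operatorname{dist}(w,\mathcal K_T)^2\to\rho_T(\alpha)$.

*Proof.* Take $k=1$ and $g_j=b=1$. By Lemma 1, we may set $w=|w|V_0$ with $|w|$ independent of everything else. The bidiagonal form gives
$$\mathcal K_T=\operatorname{span}\{X^\top U_0,\dots,X^\top U_{T-1}\}.$$
This is a hyperplane in $\operatorname{span}\{V_0,\dots,V_T\}$, and its normal is $z$ because $Xz=U_T$. So the squared distance is $|w|^2z_0^2/|z|^2$. The ratio $z_0^2/|z|^2$ is at most $1$ and tends to $\rho_T(\alpha)$ in probability. ∎

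## 4 Beating $T$ Gradient Steps Requires Multiplying $T$ Matrices

Fix a bounded measurable predictor $f$ with risk $\varepsilon\le(1-\eta)\rho$. We cannot simply give it the labels $u$, because they are atypical and $f$ has no guarantee on them. Instead, we add a small multiple of $u$ to typical labels and measure the response.

Define the residual of $f$ and its bilinear part by
$$r(X,w,q)=f(X,Xw,q)-\langle w,q\rangle,\qquad M(X)=\mathbb E_{w,q}\big[r(X,w,q)\,qw^\top\big].$$
The functions $q_iw_j$ are orthonormal, so Bessel's inequality gives
$$\mathbb E\|M(X)\|_F^2\le\mathbb E r^2=\varepsilon d.\tag{3}$$
We will see that the response of $f$ is $v^\top(I+M(X))z$ to leading order. The next lemma shows that the errors of $f$ can only rescale the mean of this quantity, and cannot cancel it.

**Lemma 3.** There is a number $\lambda$, independent of $g,a,b$, such that $|\lambda|\ge\eta s/4$ and
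$$\beta(g;a,b):=\mathbb E\big[\mathbf 1_{\mathcal G}\,v^\top(I+M(X))z\big]=\lambda\,\langle a,\Pi b\rangle .$$

*Proof.* **The identity.** Fix $h\in O(k)$. Set $h_T=h$ and $h_{j-1}=g_jh_j$, so that $h_0=\Pi h$. Let $J_n$ and $J_d$ be the matrices $\operatorname{diag}(h_0,\dots,h_T,I)$ of sizes $n$ and $d$. Then
$$X=(UJ_n)\,\big(J_n^\top B(g)J_d\big)\,(VJ_d)^\top .$$
The middle matrix has diagonal blocks $h_j^\top P_jh_j$ and superdiagonal blocks
$$h_{j-1}^\top Q_jg_jh_j=h_{j-1}^\top Q_jh_{j-1}.$$
Its block $h_T^\top H$ is still Gaussian. It therefore has the law of $B(\mathbf I)$, where $\mathbf I=(I,\dots,I)$. The outer matrices are still Haar distributed, and $\mathcal G$ is unchanged.

In the new bases, $v$ and $u$ have coordinates $h^\top\Pi^\top a$ and $h^\top b$. Since $z$ is determined by $X$ and $u$,
$$\beta(g;a,b)=\beta(\mathbf I;\,h^\top\Pi^\top a,\,h^\top b).$$
Taking $g=\mathbf I$ shows that the bilinear form $\beta(\mathbf I;\cdot,\cdot)$ is invariant under $O(k)$. It is therefore a multiple $\lambda$ of the inner product, and the identity follows.

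**The size of $\lambda$.** Take $g=\mathbf I$ and $a=b$. By Lemma 1, $v$ is a uniform unit vector independent of $X$. So (3) gives $\mathbb E|M(X)^\top v|^2\le\varepsilon$. Lemma 2 and Cauchy–Schwarz now yield
$$(-1)^T\lambda\ \ge\ \Big(1-\frac\eta8\Big)\Big(1-\frac\eta{16}\Big)s-\Big(1+\frac\eta{16}\Big)s\sqrt{\frac\varepsilon\rho}.$$
Since $\sqrt{\varepsilon/\rho}\le1-\eta/2$, the right side is at least $(1-\frac{3\eta}{16})s-(1-\frac{7\eta}{16})s=\eta s/4$. ∎

We measure $\beta$ with four calls to $f$. For $0<\delta\le1/2$ and fresh Gaussian vectors $w,q$, let
$$Z=\frac{\mathbf 1_{\mathcal G}}{\delta^2}\sum_{i,j\in\{0,1\}}(-1)^{i+j}f\big(X,\ Xw+i\delta u,\ q+j\delta v\big).\tag{4}$$
Forming these prompts does not require knowing $z$.

**Lemma 4.** We have
$$\big|\mathbb EZ-\lambda\langle a,\Pi b\rangle\big|\le6\delta\sqrt d\,s\qquad\text{and}\qquad\big(\mathbb E|Z|^{3/2}\big)^{2/3}\le10ns/\delta^2 .$$

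*Proof.* Since $u=Xz$, the shifted labels are the true labels of $w+i\delta z$. Thus
$$Z=\mathbf 1_{\mathcal G}\Big(\langle v,z\rangle+\delta^{-2}\sum_{i,j}(-1)^{i+j}\,r(X,w+i\delta z,q+j\delta v)\Big).\tag{5}$$
Shifting a Gaussian vector $w$ by $\xi$ multiplies its density by $\Lambda_\xi(w)=\exp(\langle\xi,w\rangle-|\xi|^2/2)$. Condition on everything except $w$ and $q$, and suppose $\mathcal G$ holds. The sum in (5) then has mean
$$\mathbb E_{w,q}\big[r(X,w,q)\,(\Lambda_{\delta z}(w)-1)(\Lambda_{\delta v}(q)-1)\big].$$
For $|\xi|\le1$,
$$\mathbb E\big(\Lambda_\xi(w)-1-\langle\xi,w\rangle\big)^2=e^{|\xi|^2}-1-|\xi|^2\le|\xi|^4 .$$
Because $w$ and $q$ are independent and $|z|\le1=|v|$, the product $(\Lambda_{\delta z}-1)(\Lambda_{\delta v}-1)$ is within $3\delta^3|z|$ of $\delta^2\langle z,w\rangle\langle v,q\rangle$ in $L^2$. Cauchy–Schwarz gives
$$\big|\mathbb E_{w,q}Z-v^\top(I+M(X))z\big|\le3\delta|z|\,(\mathbb E_{w,q}r^2)^{1/2}.$$
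Averaging, with $|z|\le2s/\sqrt\rho$ and $\mathbb Er^2\le\rho d$, proves the first claim.

For the second claim, note that $\mathbb E\Lambda_\xi^4=e^{6|\xi|^2}$. By Hölder's inequality, each shifted residual in (5) satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal G}|r(X,w+i\delta z,q+j\delta v)|^{3/2}\big]=\mathbb E\big[\mathbf 1_{\mathcal G}|r|^{3/2}\Lambda_{i\delta z}\Lambda_{j\delta v}\big]\le(\varepsilon d)^{3/4}e^{3\delta^2}.$$
Its $L^{3/2}$ norm is thus at most $2\sqrt{\varepsilon d}$. This is at most $2ns$, since $\varepsilon\le\alpha^{-T}=ns^2$. Also $|\langle v,z\rangle|\le2s$ on $\mathcal G$. The triangle inequality finishes the proof. ∎

The change of basis in Lemma 3 is the telescoping conjugation used to randomize group products (Kilian, 1988). The four-point difference (4) is modeled on the self-corrector for bilinear maps of Blum et al. (1993). It remains to average $Z$ and fix the randomness, as in Adleman (1978).

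**Theorem 1.** There is an absolute constant $C$ such that the following holds under (2). If a circuit of size $S$ and depth $L$ has risk at most $(1-\eta)\rho_T(n/d)$, then $\mathrm{Prod}(k,T)$ has a circuit of size $S^C$ and depth $L+C$.

*Proof.* The parameters $n,d,k,T,1/\eta$ and the precision $p$ are all at most $S$. Put $\zeta=1/(100k)$ and $\delta=\eta\zeta/(100\sqrt d)$. For each entry of $\Pi$, take $a$ and $b$ to be the corresponding basis vectors. By Lemmas 3 and 4, $\mathbb EZ/\lambda$ is within $\zeta/4$ of that entry.

**Averaging.** Independent centered variables satisfy $\mathbb E|\sum_iY_i|^{3/2}\le2\sum_i\mathbb E|Y_i|^{3/2}$ (von Bahr and Esseen, 1965). So the mean of $m$ independent copies of $Z$ is within $40m^{-1/3}ns/\delta^2$ of $\mathbb EZ$ in $L^{3/2}$. Since $|\lambda|\ge\eta s/4$, some $m=\mathrm{poly}(S)$ makes the deviation at most $|\lambda|\zeta/4$ with probability at least $3/4$. The factor $s$ cancels here, so this holds even when $s$ is exponentially small.

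The median of $m'$ such means fails with probability at most $e^{-m'/8}$. There are at most $5^{k^2T}$ inputs and $k^2$ entries. Taking $m'=O(k^2T)$, with probability at least $0.9$ every median, divided by $\lambda$, is within $\zeta/2$ of its target on every input simultaneously.

**Fixing the randomness.** Each copy of $Z$ uses a tuple $(U,V,(P_j),(Q_j),H,H',w,q)$ whose law does not depend on $g$. Once this tuple is fixed, $\mathbf 1_{\mathcal G}$ is a constant, and every real number in the prompts of (4) is an affine function of the input bits.

We must round these numbers correctly. For each fixed $g$, each of them has density at most $1$. This follows from Lemma 1 for entries of $X$, and from the fresh vector $q$ for entries of the query. A label is conditionally Gaussian with variance $|x_i|^2$, where $x_i$ is a row of $X$, and $\mathbb E|x_i|^{-1}\le1$.

The rounding map has $2^{2p+1}$ breakpoints. So a given number lies within $\tau$ of a breakpoint with probability at most $2^{2p+2}\tau$. For a suitable $\tau=2^{-\mathrm{poly}(S)}$, with probability at least $0.9$ this happens for no number on any input. By Markov's inequality, with probability at least $0.9$ all affine coefficients are at most $2^{\mathrm{poly}(S)}$ in magnitude. Fix an outcome with all three properties.

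**The circuit.** Truncate the coefficients to $\mathrm{poly}(S)$ bits, so that each affine function changes by less than $\tau$. Iterated addition then produces exactly the rounded prompts. Evaluate all copies of $f$ in parallel. Add their outputs with the signs in (4), take medians, and multiply by a $\mathrm{poly}(S)$-bit approximation of $1/(m\delta^2\lambda)$. This constant has magnitude at most $2^{\mathrm{poly}(S)}$, so the last step can be done with error at most $\zeta/2$. Everything except the copies of $f$ has constant depth. ∎

Label noise that is independent of the data cannot make a given risk easier to reach. A noiseless predictor can read the labels at higher precision and add the best fixed noise vector itself.

## 5 Near-Optimal In-Context Regression Is Complete for $\mathsf{BQL}$

We now supply the other two arrows of Figure 1. The upper bound runs gradient descent by repeated squaring, which is the Newton iteration used by Fu et al. (2024) and Giannou et al. (2024). Appendix B analyzes its risk in our setting.

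**Lemma 5.** Let $d$ be large and $2^{-\sqrt d}\le\varepsilon\le1/4$. Polynomial-size circuits achieve excess risk at most $\varepsilon$ in depth

1. $O(\log(d/\varepsilon))$, for every $n\le2d$;
2. $O(\log(1/\varepsilon))$, for $n=d$;
3. $O(\log\log(1/\varepsilon))$, for $n=\lceil\alpha d\rceil$ with fixed $\alpha>1$.

If $\varepsilon\ge d^{-O(1)}$, the circuits in part 1 can instead have constant depth, with one layer of gates for $\mathrm{Power}$.

Call $D:\mathbb N\to[1,\infty)$ a *depth bound* if it is nondecreasing and $D(N^2)=O(D(N))$. Constants, $\log\log N$, and $\sqrt{\log N}$ are examples for large $N$.

**Lemma 6.** Let $D$ be a depth bound. If $\mathrm{Prod}(N,N)$ has polynomial-size circuits of depth $O(D(N))$, then so does every problem in $\mathsf{BQL}$.

*Proof.* Permutation matrices are valid inputs to $\mathrm{Prod}$, and rounding recovers their product exactly. By (F1), every language in $\mathsf L$ then has polynomial-size circuits of depth $O(D)$. Computing output bits in parallel gives the same for every logspace function.

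Now take the quantum circuit from (F2). Write each gate as a matrix on the whole state space, and replace each complex entry $x+iy$ by $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. The resulting matrices are orthogonal, have polynomial dimension, and have entries in $\{0,\pm1,\pm1/\sqrt2\}$. Listing them, padded with identities to an instance of $\mathrm{Prod}(N',N')$, is a logspace function.

One more call to $\mathrm{Prod}$ gives their product within operator norm $1/100$. Its first column determines the acceptance probability within $0.03$, which decides the problem. ∎

These lemmas and Theorem 1 give the characterization.

**Theorem 2.** For every $c>0$ and every depth bound $D$, the following are equivalent.

1. Polynomial-size transformers of depth $O(D(d))$ achieve excess loss at most $d^{-c}$ for all large $d$.
2. Polynomial-size transformers of depth $O(D(d))$ achieve risk at most $d^{-c}$ from $d$ examples for all large $d$.
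3. $\mathrm{Prod}(N,N)$ has polynomial-size circuits of depth $O(D(N))$.
4. Every problem in $\mathsf{BQL}$ has polynomial-size circuits of depth $O(D(N))$.

*Proof.* By Proposition 1, we may replace transformers with circuits.

*1 or 2 implies 3.* We may assume $c\le1$. Under statement 1, the excess risks are nonnegative and sum to at most $2d^{1-c}$. Consider the $\lceil d^{1-c/2}\rceil$ largest prompt lengths $n\le d$. Each has Bayes risk at most $d^{-c/2}$, and one has excess risk at most $2d^{-c/2}$. By ignoring surplus examples, we obtain risk at most $3d^{-c/2}$ from $d$ examples. Statement 2 gives this bound directly.

Given $N$, choose $d=\mathrm{poly}(N)$ so that (2) holds with $k=T=N$ and $\eta=1/2$, and so that
$$3d^{-c/2}\le\frac1{2(N+1)}=\tfrac12\rho_N(1).$$
Theorem 1 gives a polynomial-size circuit for $\mathrm{Prod}(N,N)$ of depth $O(D(d))=O(D(N))$.

*3 implies 4.* This is Lemma 6.

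*4 implies 1 and 2.* Apply the last sentence of Lemma 5 with $\varepsilon=d^{-c}$. By (F3), its $\mathrm{Power}$ gates can be replaced by polynomial-size circuits of depth $O(D(d))$. ∎

**Corollary 2.1.** For every $c>0$, constant-depth polynomial-size transformers achieve excess loss $d^{-c}$ if and only if $\mathsf{BQL}\subseteq\mathsf{TC}^0$. In particular, they cannot do so unless $\mathsf L\subseteq\mathsf{TC}^0$.

Statement 4 does not mention $c$. So any depth bound that allows excess loss $d^{-0.01}$ also allows $d^{-100}$, at the price of a constant factor in depth and a polynomial increase in size.

Logarithmic depth always suffices, and it does not require a growing number of parameters. For integer $c$, the circuits of Lemma 5 with $\varepsilon=d^{-c}$ are logspace-uniform and have depth $O(\log d)$. Merrill and Sabharwal (2025) show that every language with such circuits is recognized by one fixed hard-attention transformer, given polynomial padding and a block repeated logarithmically many times. One such transformer therefore computes any requested bit of the prediction in every dimension.

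## 6 Newton's Iteration Has Optimal Depth

Theorem 1 also applies when $T$ grows slowly, so it constrains the whole tradeoff between depth and accuracy. To state the tradeoff, we need a quantitative assumption.

**Conjecture 1.** For every $a$ there is a $\kappa>0$ such that, for all large $N$, every circuit of size $N^a$ that multiplies $N$ permutations of $N$ points has depth at least $\kappa\log N$.

This follows from the non-uniform version of the one-versus-two-cycles conjecture, which Sanford et al. (2024) use for transformer lower bounds on combinatorial tasks. That conjecture says that polynomially many machines, each with memory $m^{1-\Omega(1)}$, need $\Omega(\log m)$ rounds to distinguish one $m$-cycle from two $(m/2)$-cycles. Such machines can simulate a circuit layer in $O(1)$ rounds. To distinguish the two graphs, they raise the permutation that advances directed edges along their cycles to the power $m/2$.

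**Theorem 3.** Assume Conjecture 1, and let $\varepsilon=\varepsilon(d)\to0$. The depth that polynomial-size transformers need to achieve risk $\varepsilon$ is

1. $\Theta(\log(1/\varepsilon))$, if $n=d$ and $\varepsilon\ge d^{-O(1)}$;
2. $\Theta(\log\log(1/\varepsilon))$, if $n=\lceil\alpha d\rceil$ for fixed $\alpha>1$ and $\varepsilon\ge2^{-\sqrt d}$.

*Proof.* The upper bounds follow from Lemma 5 and do not use the conjecture.

For the lower bounds, suppose polynomial-size circuits of depth $L$ achieve risk $\varepsilon$. Let $T$ be the largest integer at most $d^{1/8}$ with $\varepsilon\le\rho_T(n/d)/2$. In case 1, $\rho_T=1/(T+1)$, so $\log T=\Omega(\log(1/\varepsilon))$. In case 2, $\rho_T\ge(2n/d)^{-T}$, so $\log T=\Omega(\log\log(1/\varepsilon))$. In both cases $T\to\infty$.

Put $N=\lfloor\sqrt d\rfloor$. For large $d$, condition (2) holds with $k=N$ and $\eta=1/2$. Theorem 1, followed by rounding, multiplies $T$ permutations of $N$ points exactly in depth $L+O(1)$. A $T$-ary tree of these circuits multiplies $N$ permutations. It has size $\mathrm{poly}(N)$ and depth at most
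$$(L+O(1))\cdot\frac{2\log N}{\log T}.$$
Conjecture 1 then forces $L\ge\frac\kappa2\log T-O(1)$. ∎

In particular, under the conjecture, constant-depth transformers cannot achieve vanishing risk from $O(d)$ examples, even though $d$ examples determine the answer.

## 7 Conclusion

Random Gaussian regression prompts already contain the hardest instances of iterated orthogonal multiplication. A predictor that improves on $T$ gradient steps can be used to multiply $T$ such matrices, however it works internally. This identifies the depth of near-optimal in-context regression with the circuit depth of $\mathsf{BQL}$. It also shows that, under a standard conjecture, polynomial increases in width, padding, or precision cannot improve on the depth of Newton's iteration by more than a constant factor. Since the reduction treats the predictor as a black box, the lower bounds hold for every architecture whose layers are in $\mathsf{TC}^0$.

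Two questions remain. Our hiding argument uses rotational invariance, and it would be interesting to find a substitute for designs with independent $\pm1$ entries. It is also open whether nonlinear tasks, such as sparse or logistic regression, have average-case complete problems of the same kind.

## Limitations

**Complexity assumptions.** Theorems 1 and 2 are unconditional, but turning them into depth lower bounds requires a circuit lower bound. Corollary 2.1 uses the weakest assumption possible. The tight rates in Theorem 3 use the stronger Conjecture 1.

**Scope.** Our results are asymptotic, and the constants do not give useful bounds at the dimensions used in experiments. They concern what a model can represent and say nothing about training. With a constant level of label noise, they bound the total risk but do not characterize the cost of small excess risk.

## Appendix A: Transformers and Circuits

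*Proof of Proposition 1.* A transformer layer consists of a constant number of stages. Each stage performs polynomially many iterated sums, products, quotients, comparisons, exponentials, or square roots in parallel. At polynomial precision, each of these operations is in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023; Chiang, 2025). Hard-wiring the weights and position embeddings gives the first claim.

For the converse, give each token a one-hot position embedding and omit layer norm. A feedforward layer writes the bit at position $i$ into coordinate $i$. Uniform causal attention then delivers to each position all the bits of its prefix, scaled by an inverse-polynomial factor. A clipped ReLU restores them to $\{0,1\}$.

On Boolean inputs, a threshold gate is a difference of two ReLUs. So each further feedforward layer can evaluate one layer of the circuit. If there is one circuit for each prompt length, evaluate all of them and let the position embedding select the right one. The prediction is a linear function of the selected output bits. ∎

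## Appendix B: Gradient Descent by Repeated Squaring

*Proof of Lemma 5.* Let $\nu$ be the least power of two that is at least $9\max(n,d)$, and put $A=I-X^\top X/\nu$. After $t$ gradient steps, the prediction is
$$F_t=\frac1\nu\,q^\top\Big(\sum_{j<t}A^j\Big)X^\top y=q^\top(I-A^t)w .$$
Let $\mathcal E$ be the event that $\|X\|^2\le\nu$ and $|w|,|q|\le d$. By (1), it fails with probability $e^{-\Omega(d)}$. On $\mathcal E$, we have $0\preceq A\preceq I$ and $|F_t|\le d^2$.

**Reducing to singular values.** Let $\sigma_i$ range over the nonzero singular values of $X$, and define
$$e_t=\frac1d\,\mathbb E\Big[\mathbf 1\{\|X\|^2\le\nu\}\sum_i(1-\sigma_i^2/\nu)^{2t}\Big].$$
Conditional on $X$, the sum is the mean squared distance from $F_t$ to the Bayes predictor. Suppose $|f|\le2d^2$ everywhere and $|f-F_t|\le\varepsilon$ on $\mathcal E$. Using Cauchy–Schwarz outside $\mathcal E$, the excess risk of $f$ is at most
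$$2e_t+2\varepsilon^2/d+e^{-\Omega(d)}.$$
For large $d$, this is at most $\varepsilon$ whenever $e_t\le\varepsilon/4$.

**Choosing $t$ in part 1.** Add independent Gaussian rows to $X$, or delete rows, to obtain a square matrix. Every $\sigma_i$ is at least its least singular value. That value is below $x/\sqrt d$ with probability at most $2.35x$ (Sankar et al., 2006). Taking $x=\varepsilon/20$ gives
$$e_t\le\frac\varepsilon8+\exp\Big(-\frac{t\varepsilon^2}{200\,d\nu}\Big).$$
So $t=\mathrm{poly}(d/\varepsilon)$ suffices. This also handles part 2 when $\varepsilon<d^{-1/3}$.

**Choosing $t$ in parts 2 and 3.** For an integer $0\le\ell<d$, put $\gamma=1-\sqrt{(d-\ell)/n}$. Apply (1) to the first $d-\ell$ columns of $X$. By the min–max principle, $X$ has $d-\ell$ singular values of size at least $\gamma\sqrt n/2$, except with probability $2e^{-\gamma^2n/8}$. Since $\nu\le18n$,
$$e_t\le\ell/d+2e^{-\gamma^2n/8}+e^{-t\gamma^2/36}.$$
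In part 2 with $\varepsilon\ge d^{-1/3}$, take $\ell=\lceil\varepsilon d/16\rceil$. Then $\gamma\ge\varepsilon/32$, and $t=\mathrm{poly}(1/\varepsilon)$ makes each term at most $\varepsilon/12$ for large $d$. In part 3, take $\ell=0$. Then $\gamma\ge1-\alpha^{-1/2}$, and $t=O(\log(1/\varepsilon))$ suffices.

**Computing $F_t$.** Since $e_t$ is nonincreasing, we may take $t$ to be a power of two. Starting from $A_0=A$ and $S_0=I$, iterate
$$S_{i+1}=S_i+A_iS_i,\qquad A_{i+1}=A_i^2 .$$
Then $S_{\log_2t}=\sum_{j<t}A^j$, and each iteration has constant circuit depth. Round the inputs and every iterate to precision $p$. On $\mathcal E$, we have $\|A_i\|\le1$ and $\|S_i\|\le2^i$, so induction bounds the final error by $\mathrm{poly}(dt)\,2^{-p}$. Some $p=O(\log(dt/\varepsilon))$ makes this at most $\varepsilon$. Clipping the output to $[-2d^2,2d^2]$ gives the required circuit, of depth $O(\log t)$.

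**Using $\mathrm{Power}$.** If $\varepsilon\ge d^{-O(1)}$, then $t=\mathrm{poly}(d)$ in part 1. On $\mathcal E$, the matrix $A$ formed from the rounded $X$ still has norm at most $1$. For every $j<t$ and every entry of $A^j$, query $\mathrm{Power}$ in parallel at all multiples of $1/m$ in $[-1,1]$. The number of accepted thresholds determines the entry within $2/m$, whatever the answers inside the promise gap. A large enough $m=\mathrm{poly}(d)$ gives $F_t$ within $\varepsilon$ in constant additional depth. We clip the output as before. ∎
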